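# OPTIMIZING CONDITION NUMBERS OF JACOBIANS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest condition number of the Jacobian matrix over orientation-preserving Lipschitz maps with linear boundary values $A$. For every dimension $n\ge2$ and every $A$ with positive determinant, we prove that the optimal value lies between $\Delta(A)$ and $C\Delta(A)$. Here $C$ is a very large absolute constant, and $\Delta(A)$ is the maximum over $\ell$ of the geometric mean of the $\ell$ largest singular values divided by the geometric mean of the others. For fixed $n$, we also give an explicit formula whose relative error tends to zero as the condition number of $A$ tends to infinity. The first result extends, with a dimension-dependent constant, to all continuous scale-invariant measures of conditioning that are monotone for logarithmic majorization. For volume-preserving maps, no absolute constant is possible.

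**Key words.** condition numbers, relaxation, rank-one convexity, quasi-convex functions, linear dilatation, logarithmic barrier

**AMS subject classifications.** 49J45, 15A12, 30C65, 90C26

## 1. Introduction.

Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set, and let $M_n^+$ be the set of real $n\times n$ matrices with positive determinant. For $A\in M_n^+$, we write $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ for the singular values and $\kappa(A)=\sigma_1(A)/\sigma_n(A)$ for the condition number. This paper is about the problem

$$(\mathscr P_A)\quad\left|\begin{array}{ll}\text{minimize}&\operatorname*{ess\,sup}_{x\in\Omega}\kappa(Df(x))\\ \text{subject to}&f\colon\mathbb R^n\to\mathbb R^n\text{ Lipschitz},\ \det Df>0\text{ a.e.},\ f(x)=Ax\text{ for }x\notin\Omega.\end{array}\right.$$

Maps satisfying the constraints are called *admissible*, and the infimum is denoted by $\bar\kappa(A)$.

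*Example* 1.1. A common measure of the quality of a mesh is the worst condition number of the Jacobian of a map from a reference mesh; see [3] and, for a related maximum norm problem, [4]. If a region is deformed by $A$ and its boundary is then held fixed, $\bar\kappa(A)$ limits the quality that can be reached by refining the mesh and moving interior nodes.

Maréchal and Ye [12] studied the minimization of $\kappa$ over compact convex sets of positive semidefinite matrices. On that cone $\kappa$ is quasi-convex, that is, it has convex level sets, and their problem can even be written as one convex program [10]. Quasi-convexity also settles $(\mathscr P_A)$ when the Jacobians are required to be symmetric positive definite: their mean is $A$, so the linear map is optimal. Our aim is to find what replaces this fact for general Jacobians.

For $n=2$ the linear map is still optimal. For $n\ge3$, Iwaniec [7] discovered that $\kappa$ is not rank-one convex, and that a uniform limit of maps with $\kappa(Df)\le K$ can violate this bound. Gehring and Iwaniec [5] showed that the condition number of the limit is at most $K^{2-2/n}$. Hashemi and Martin [6] showed that the phenomenon is generic among linear maps. They obtained jumps by any factor smaller than $\sqrt2$ and conjectured that $\sqrt2$ is the best possible factor. These works do not determine the order of magnitude of $\bar\kappa(A)$.

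A lower bound is provided by the functions

$$K_\ell(A)=\frac{(\sigma_1\cdots\sigma_\ell)^{1/\ell}}{(\sigma_{\ell+1}\cdots\sigma_n)^{1/(n-\ell)}}\quad(1\le\ell<n),\qquad\Delta(A)=\max_\ell K_\ell(A).$$

Up to powers, the $K_\ell$ are the classical distortion functions of [8, 9], and the inequality $\Delta\le\bar\kappa$ follows from their well-known polyconvexity. Our main result, Theorem 4.1, says that up to an absolute constant they are the only obstruction:

$$\Delta(A)\le\bar\kappa(A)\le C\,\Delta(A)\qquad\text{for all }n\ge2\text{ and all }A\in M_n^+.$$

The constant that we obtain is enormous, but it depends on nothing. For fixed $n$, Theorem 5.1 removes it asymptotically: there is an explicit function $\kappa_*$, with $\Delta\le\kappa_*\le9\Delta$, such that $\bar\kappa(A)/\kappa_*(A)\to1$ as $\kappa(A)\to\infty$.

*Example* 1.2. Let $A=\operatorname{diag}(1,q,\dots,q^{n-1})$ with $q>1$. Then $\kappa(A)=q^{n-1}$, while $K_\ell(A)=q^{n/2}$ for every $\ell$. Thus $\bar\kappa(A)$ is of order $q^{n/2}$, uniformly in $n$ and $q$. In particular, the conjecture of [6] fails for every $n\ge3$.

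Our method is to construct a potential of the logarithms of the singular values. Whenever three singular values are far apart, the potential has a strict local maximum along some rank-one line. This reduces the problem to matrices with two clusters of singular values, for which $\kappa$ and $\Delta$ are comparable. To make the constant independent of $n$, we add a logarithmic barrier and use lines along which the determinant varies. Proposition 4.1 shows that changes of volume cannot be avoided.

Section 2 collects standard tools, and section 3 contains the splitting argument. The dimension-free estimate and its variants are proved in section 4, and the asymptotic formula in section 5.

## 2. Preliminaries.

### 2.1. Singular value tools.

Put $m_\ell=\sigma_1\cdots\sigma_\ell$, $\nu_\ell=\ell(n-\ell)/n$, and $\ell_*=\min\{\ell,n-\ell\}$, so that $\nu_\ell\ge\ell_*/2$. In terms of the gaps $r_i=\log(\sigma_i/\sigma_{i+1})$,

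$$\nu_\ell\log K_\ell=\log\frac{m_\ell}{m_n^{\ell/n}}=\sum_{i=1}^{n-1}\Gamma_{i\ell}\,r_i,\qquad\Gamma_{i\ell}=\frac{\min\{i,\ell\}\,(n-\max\{i,\ell\})}{n}.\tag{1}$$

Since $\sigma_\ell/\sigma_{\ell+1}\le K_\ell\le\kappa=(K_1K_{n-1})^{1-1/n}$, we have

$$\Delta\le\kappa\le\Delta^{2-2/n}.\tag{2}$$

We write $A\preceq B$ if $K_\ell(A)\le K_\ell(B)$ for all $\ell$. When the determinants are equal, this means that the vector $\log\sigma(A)$ is majorized by $\log\sigma(B)$. For $s\in\mathbb R^n$ and $I\subset\{1,\dots,n\}$, we set $e^s=\operatorname{diag}(e^{s_1},\dots,e^{s_n})$ and $s_I=\sum_{i\in I}s_i$.

PROPOSITION 2.1. *Let $f$ be admissible, and let $\langle\cdot\rangle_\Omega$ denote the mean over $\Omega$. Then*

$$\det A=\langle\det Df\rangle_\Omega,\qquad m_\ell(A)\le\langle m_\ell(Df)\rangle_\Omega,\qquad K_\ell(A)\le\operatorname*{ess\,sup}_\Omega K_\ell(Df).$$

*In particular, $\Delta(A)\le\bar\kappa(A)$.*

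*Proof.* Minors are null Lagrangians [1]: the mean of each minor of $Df$ is the corresponding minor of $A$. As $m_\ell$ is the operator norm of the matrix of $\ell\times\ell$ minors, the first two assertions follow. If $K_\ell(Df)\le K$ a.e., then (1) and concavity give

$$m_\ell(A)\le K^{\nu_\ell}\langle(\det Df)^{\ell/n}\rangle_\Omega\le K^{\nu_\ell}(\det A)^{\ell/n}.\qquad∎$$

### 2.2. Lamination tools.

A segment $[B,B']$ is a *rank-one segment* if $\operatorname{rank}(B-B')\le1$. The determinant is affine on such a segment, which therefore lies in $M_n^+$ if its endpoints do.

DEFINITION 2.1. *For $\mathcal U\subset M_n^+$, let $\mathcal U_0=\mathcal U$, and let $\mathcal U_{j+1}$ be the union of the rank-one segments with endpoints in $\mathcal U_j$. The lamination hull of $\mathcal U$ is $\mathcal U^{lc}=\bigcup_j\mathcal U_j$. We put*

$$\hat\kappa(A)=\inf\big\{K\ \big|\ A\in\{\kappa<K\}^{lc}\big\}.$$

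If $\mathcal U$ is open, then so is each $\mathcal U_j$, as one sees by translating segments. We call $\mathcal U$ *isotropic* if it is invariant under left and right multiplication by rotations. This property also passes to $\mathcal U^{lc}$. The next result is standard (see [14]), and we recall its proof.

PROPOSITION 2.2. *Let $\mathcal U\subset M_n^+$ be open, $A\in\mathcal U^{lc}$, and $\delta>0$. There is an admissible homeomorphism $f$ such that $|f(x)-Ax|\le\delta$ everywhere and $Df$ belongs to a finite subset of $\mathcal U$ a.e. in $\Omega$.*

*Proof.* We argue by induction on $j$, for all $A\in\mathcal U_j$ and all $\Omega$. The case $j=0$ is trivial. Suppose that $A-\theta uv^\top$ and $A+(1-\theta)uv^\top$ lie in $\mathcal U_j$, with $0<\theta<1$. Let

$$\zeta(x)=\max\big\{0,\ 1+\min\{-\theta v^\top x,\,(1-\theta)v^\top x\}-\varepsilon\|x\|_1\big\}.$$

Up to a null set, the bounded polytope $\{\zeta>0\}$ is a finite union of open polytopes on which $Ax+\zeta(x)u$ is affine. For small $\varepsilon>0$ the corresponding Jacobians lie in $\mathcal U_j$. Applying the induction hypothesis on each piece gives a suitable map for the domain $\{\zeta>0\}$. By Vitali's theorem, $\Omega$ is covered up to a null set by disjoint, arbitrarily small homothetic copies of this domain, and we rescale the perturbation to each copy.

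The resulting map is quasiregular on $\mathbb R^n$. By Reshetnyak's theorem [15] it is open, discrete, and sense-preserving. It agrees with $A$ outside a bounded set, so it has degree one and is a homeomorphism. ∎

LEMMA 2.1. *The following hold on $M_n^+$.*

(i) $\Delta\le\bar\kappa\le\hat\kappa\le\kappa$.

(ii) $\hat\kappa(PAQ)\le\kappa(P)\hat\kappa(A)\kappa(Q)$. *Hence $\hat\kappa$ is continuous and scale invariant, and it depends only on the singular values.*

(iii) *$\hat\kappa$ is quasi-convex on rank-one segments.*

(iv) *If $A\preceq B$, then $\hat\kappa(A)\le\hat\kappa(B)$.*

*Proof.* Propositions 2.1 and 2.2 give (i). The map $F\mapsto PFQ$ preserves rank-one segments, which gives (ii), and (iii) follows from the definition.

For (iv), normalize the determinants. Majorization is generated by finitely many steps, each of which brings two coordinates closer and preserves their sum [11]. So it suffices to compare two singular values $a\ge b$ with $a'\ge b'$, where $a'\ge a$ and $a'b'=ab$. If $r^2=a'^2+b'^2-a^2-b^2$, both matrices $\left(\begin{smallmatrix}a&\pm r\\0&b\end{smallmatrix}\right)$ have singular values $a',b'$. Their midpoint is $\operatorname{diag}(a,b)$, and (iii) applies. ∎

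## 3. Splitting of spread matrices.

From now on,

$$p=10^{-3},\qquad R=10^3,\qquad b(x)=-\log(1-e^{-px})\quad(x>0).$$

The function $b$ is positive, decreasing, and convex, and $\int_0^\infty b=\pi^2/(6p)$.

DEFINITION 3.1. *A vector $s\in\mathbb R^n$ is spread if some coordinate $s_j$ satisfies $\min_is_i+R\le s_j\le\max_is_i-R$.*

Suppose that $s$ is not spread and $\max s-\min s>2R$. Then the coordinates form two clusters, one within $R$ of the maximum and one within $R$ of the minimum. If the first has $j$ elements, then $K_j(e^s)\ge e^{-2R}\kappa(e^s)$. Since $\Delta\ge1$, it follows in all cases that

$$\kappa(e^s)\le e^{2R}\Delta(e^s)\qquad\text{if }s\text{ is not spread}.\tag{3}$$

DEFINITION 3.2. *Given $c_1,\dots,c_{n-1}>0$, let $W_0(s)=\sum_{0<|I|<n}c_{|I|}e^{ps_I}$. The potential of the first kind is $\Phi=\log W_0$, with domain $\{\sum_is_i=0\}$. Given also $L>0$, the potential of the second kind is*

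$$\Phi(s)=\log\Big(W_0(s)+1+e^{p\sum_is_i}+e^{-p\sum_is_i}\Big)+\sum_{i=1}^n\big(b(L-s_i)+b(L+s_i)\big),$$

*with domain $(-L,L)^n$. In both cases, $W$ denotes the argument of the leading logarithm.*

Both potentials are symmetric and have compact lower level sets in their domains. The use of signed singular values in the next proof is familiar from the study of isotropic rank-one convex functions; see Šilhavý [16].

PROPOSITION 3.1. *Let $\Phi$ be a potential of either kind, and let $s$ be a spread point of its domain. Then $e^s$ is the midpoint of a rank-one segment in $M_n^+$ such that, for both endpoints $B$, the vector $\log\sigma(B)$ lies in the domain and $\Phi(\log\sigma(B))<\Phi(s)$.*

*Proof.* Relabel the coordinates so that $s_1-s_2\ge R$ and $s_2-s_3\ge R$. All derivatives of $\Phi$ are computed in $\mathbb R^n$ from its defining formula. Put

$$y_i=\partial_i\Phi(s),\qquad U=y_1-y_2,\qquad V=y_2-y_3.$$

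We shall see that $U,V>0$. We shall choose $\alpha,\beta>0$ with $\alpha+\beta\le1$ such that $d=(\beta,-1,\alpha,0,\dots,0)$ satisfies $\sum_iy_id_i=0$.

*Step 1: the line.* Let $J=\operatorname{diag}(1,-1,1,\dots,1)$ and $(\lambda_1,\lambda_2,\lambda_3)=(e^{s_1},-e^{s_2},e^{s_3})$. Define $z_i=\sqrt{\lambda_id_i}$ for $i\le3$ and $z_i=0$ otherwise. The singular values of

$$B(t)=e^s+tJzz^\top$$

are the absolute values of the eigenvalues of the symmetric matrix $Je^s+tzz^\top$. Only its leading $3\times3$ block varies. The eigenvalues of this block are simple near $t=0$, and at $t=0$ they satisfy

$$\lambda_i'=z_i^2,\qquad\lambda_i''=2\sum_{j\le3,\,j\ne i}\frac{z_i^2z_j^2}{\lambda_i-\lambda_j}.$$

For $s_i(t)=\log|\lambda_i(t)|$, this gives $s_i'(0)=d_i$ and

$$s_i''(0)=-d_i\sum_jd_j+d_i\sum_{j\le3,\,j\ne i}d_j\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.$$

Thus $t\mapsto\Phi(s(t))$ has first derivative zero at $t=0$. Its second derivative is $\nabla^2\Phi(s)[d,d]+E$, where

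$$E=\sum_iy_is_i''(0)=-\beta U\tanh\tfrac{s_1-s_2}2-\alpha V\tanh\tfrac{s_2-s_3}2+\alpha\beta(U+V)\coth\tfrac{s_1-s_3}2.$$

By the choice of $R$,

$$E\le-0.99(\beta U+\alpha V)+1.01\,\alpha\beta(U+V).\tag{4}$$

It remains to make the second derivative negative.

*Step 2: the term $\log W$.* Each term of $W$ is a positive multiple of $e^{p\chi^\top s}$, where $\chi$ is the indicator vector of a set or is $(-1,\dots,-1)$. Choose $\chi$ at random, with probability proportional to its term. Then

$$\nabla\log W=p\,\mathbb E\chi,\qquad\nabla^2\log W[d,d]\le p^2\,\mathbb E(\chi^\top d)^2\le p^2.\tag{5}$$

For $i=1,2$, exchanging the indices $i$ and $i+1$ shows that

$$\mathbb P(\chi_i<\chi_{i+1})=e^{-p(s_i-s_{i+1})}\,\mathbb P(\chi_i>\chi_{i+1})\le\tfrac12\mathbb P(\chi_i>\chi_{i+1}).$$

Consequently,

$$0<\mathbb E(\chi_i-\chi_{i+1})^2\le3\,\mathbb E(\chi_i-\chi_{i+1}).\tag{6}$$

*Step 3: the barrier.* For a potential of the second kind, put

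$$u_i=\frac{p}{e^{p(L-s_i)}-1},\qquad v_i=\frac{p}{e^{p(L+s_i)}-1}.$$

For the first kind, put $u_i=v_i=0$. Then $y_i=p\,\mathbb E\chi_i+u_i-v_i$, and the barrier contributes

$$H=\sum_id_i^2\,(pu_i+u_i^2+pv_i+v_i^2)$$

to $\nabla^2\Phi[d,d]$. Since $e^{pR}>2$, we have

$$u_2\le u_1/2,\quad u_3\le u_2/2,\quad v_2\le v_3/2,\quad v_1\le v_2/2,\quad u_2\le p,\quad v_2\le p.$$

Therefore $|y_2|\le2p$, and

$$U\ge p\,\mathbb E(\chi_1-\chi_2)+\tfrac12(u_1+v_2),\qquad V\ge p\,\mathbb E(\chi_2-\chi_3)+\tfrac12(u_2+v_3).\tag{7}$$

In particular $U,V>0$, $u_1\le2U$, and $v_3\le2V$. Each of $u_2,u_3,v_1,v_2$ is at most $\min\{p,2U,2V\}$. Hence

$$H\le2p(\beta U+\alpha V)+4(\beta U)^2+4(\alpha V)^2+8p\min\{p,2U,2V\}.\tag{8}$$

*Step 4: the case $\min\{U,V\}\le0.1$.* Take $\beta=V/(U+V)$ and $\alpha=U/(U+V)$. Then $\sum_id_i=0$ and $\sum_iy_id_i=0$. Moreover,

$$\xi:=\beta U=\alpha V=\alpha\beta(U+V)\quad\text{satisfies}\quad\tfrac12\min\{U,V\}\le\xi\le0.1.$$

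Since $\chi^\top d=\beta(\chi_1-\chi_2)-\alpha(\chi_2-\chi_3)$, relations (5)–(7) give

$$\nabla^2\log W[d,d]\le6p(\beta^2U+\alpha^2V)=6p\xi.$$

By (8), $H\le36p\xi+8\xi^2$, and by (4), $E\le-0.97\xi$. The second derivative is thus at most $(0.042+0.8-0.97)\xi<0$.

A potential of the first kind always falls under this case, because then $U\le p$. As $\sum_id_i=0$, the affine function $\det B(t)$ is constant, so $s(t)$ stays in the domain.

*Step 5: the case $\min\{U,V\}>0.1$.* The potential is now of the second kind, and its domain is open. Take

$$\beta=\frac{0.02+y_2/2}{U+y_2},\qquad\alpha=\frac{0.02-y_2/2}{V-y_2}.$$

The denominators are $y_1$ and $-y_3$, so $\sum_iy_id_i=0$. From $|y_2|\le0.002$ we obtain $\beta U,\alpha V\in[0.018,0.022]$, and hence $0<\alpha,\beta\le0.22$. By (4),

$$E\le-0.99\cdot0.036+1.01\cdot2\cdot0.22\cdot0.022<-0.025.$$

By (5) and (8), $\nabla^2\Phi[d,d]<0.005$. The second derivative is again negative.

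In both cases, the segment $[B(-t),B(t)]$ has the required properties for small $t>0$. ∎

The next step is a variant of the extreme point principle for directional convexity; compare [2, 13].

COROLLARY 3.1. *Let $\Phi$ be a potential and $g$ a point of its domain. Let $\Sigma$ be the set of points $s$ of the domain that are not spread and satisfy $\Phi(s)\le\Phi(g)$.*

(i) *If an open isotropic set $\mathcal U\subset M_n^+$ contains $e^s$ for all $s\in\Sigma$, then $e^g\in\mathcal U^{lc}$.*

(ii) *There is $s\in\Sigma$ with $\hat\kappa(e^s)\ge\hat\kappa(e^g)$.*

*Proof.* If (i) fails, the compact set $\{s\mid\Phi(s)\le\Phi(g),\ e^s\notin\mathcal U^{lc}\}$ is nonempty. Let $s$ minimize $\Phi$ on it. This point is spread. By minimality and isotropy, both endpoints of the segment in Proposition 3.1 lie in $\mathcal U^{lc}$. Hence so does $e^s$, a contradiction.

For (ii), apply (i) to $\{\hat\kappa<\hat\kappa(e^g)\}$. By Lemma 2.1, this set is open, isotropic, and equal to its lamination hull. ∎

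## 4. A dimension-free estimate.

### 4.1. The condition number.

THEOREM 4.1. *There is an absolute constant $C$ such that, for every $n\ge2$ and every $A\in M_n^+$,*

$$\Delta(A)\le\bar\kappa(A)\le\hat\kappa(A)\le C\Delta(A).$$

*One may take $C=\exp(14/p^2+2R)$.*

*Proof.* Only the last inequality needs proof. Let $L=\log\Delta(A)$. If $L\le1$, then (2) gives $\kappa(A)\le e\Delta(A)$. Assume that $L>1$, and put

$$g_i=L\,\frac{n+1-2i}{n},\qquad h=\frac nL,\qquad\delta=\frac2h.$$

We have $g_1+\dots+g_\ell=L\nu_\ell$, so $K_\ell(e^g)=e^L$ for all $\ell$. Thus $A\preceq e^g$, and by Lemma 2.1(iv) it suffices to bound $\hat\kappa(e^g)$. We use the potential of the second kind with this value of $L$ and with

$$c_\ell=2^{-\ell_*}\Big/\sum_{|I|=\ell}e^{pg_I}.$$

We first estimate $\Phi(g)$. Clearly $W(g)\le5$. Since $L-g_i=(i-\frac12)\delta$, the convexity of $b$ gives

$$\sum_ib(L-g_i)\le\frac1\delta\int_0^\infty b\le\frac hp.$$

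The same bound holds for $\sum_ib(L+g_i)$. Hence $\Phi(g)\le\log5+2h/p$.

Next we estimate $c_\ell$. For $I=\{i_1<\dots<i_\ell\}$ we have $g_I=L\nu_\ell-\delta\sum_k(i_k-k)$. The numbers $i_k-k$ form a nondecreasing sequence of nonnegative integers which determines $I$. Euler's generating function for partitions therefore yields

$$\sum_{|I|=\ell}e^{pg_I}\le e^{pL\nu_\ell}\prod_{j\ge1}\frac1{1-e^{-p\delta j}}=\exp\Big(pL\nu_\ell+\sum_{j\ge1}b(j\delta)\Big)\le e^{pL\nu_\ell+h/p}.$$

Now let $s\in(-L,L)^n$ satisfy $\Phi(s)\le\Phi(g)$. Order its coordinates decreasingly and put $S_\ell=s_1+\dots+s_\ell$. The barrier is positive, so $W(s)\le5e^{2h/p}$. In particular, the terms $c_\ell e^{pS_\ell}$ and $e^{\pm pS_n}$ obey this bound. For $1\le\ell<n$, it follows that

$$S_\ell\le L\nu_\ell+\frac4{p^2}\max\{\ell_*,h\},\qquad|S_n|\le\frac3{p^2}\max\{1,h\}.\tag{9}$$

If $\ell_*\ge h$, then (1) and (9) give

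$$\log K_\ell(e^s)=\frac{S_\ell-\ell S_n/n}{\nu_\ell}\le L+\frac{7\ell_*}{p^2\nu_\ell}\le L+\frac{14}{p^2}.$$

If $\ell_*<h$, we use instead the bounds $|s_i|<L$ and the identities

$$\log K_\ell(e^s)=\frac n{n-\ell}\Big(\frac{S_\ell}\ell-\frac{S_n}n\Big)=\frac n\ell\Big(\frac{S_n}n-\frac{S_n-S_\ell}{n-\ell}\Big).$$

Taking the first when $\ell\le n/2$ and the second otherwise, we obtain

$$\log K_\ell(e^s)\le\Big(1+\frac{2\ell_*}n\Big)\Big(L+\frac{|S_n|}n\Big)\le L+2+\frac6{p^2L}\le L+\frac{14}{p^2}.$$

Thus $\Delta(e^s)\le e^{14/p^2}\Delta(A)$ on the whole level set. For the point $s$ given by Corollary 3.1(ii), inequality (3) now yields $\hat\kappa(e^g)\le\kappa(e^s)\le C\Delta(A)$. ∎

Bounds on the functions $K_\ell$ are preserved under limits of quasiregular maps [8, 9]. For smooth limits, the theorem gives a converse.

COROLLARY 4.1. *Let $n\ge2$ and $K\ge1$.*

(i) *Let $f$ be of class $C^1$ near $\overline\Omega$, with $\det Df>0$ and $\Delta(Df)<K/C$ on $\overline\Omega$. Then $f$ is a uniform limit of Lipschitz maps $f_j$ with $f_j=f$ on $\partial\Omega$ and with $\det Df_j>0$ and $\kappa(Df_j)<K$ a.e. in $\Omega$.*

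(ii) *Some linear map with condition number at least $(2C)^{-2}K^{2-2/n}$ is a uniform limit on $\Omega$ of Lipschitz homeomorphisms $f_j$ with $\kappa(Df_j)\le K$ a.e. in $\Omega$.*

*Proof.* (i) For $x_0\in\overline\Omega$, Theorem 4.1 and Proposition 2.2 give a Lipschitz map $\varphi$, vanishing outside the open unit cube, such that $Df(x_0)+D\varphi$ lies in a finite subset of $\{\kappa<K\}$ a.e. in the cube. Then $Df(x)+D\varphi$ lies in $\{\kappa<K\}$ for all $x$ in a neighborhood of $x_0$. Finitely many such neighborhoods cover $\overline\Omega$. Decompose $\Omega$, up to a null set, into arbitrarily small cubes, each contained in one of them. On each cube, add to $f$ a rescaled copy of the corresponding $\varphi$.

(ii) If $K\le2C$, take the identity. Otherwise, take the matrix of Example 1.2 with $q^{n/2}=K/(2C)$ and use Proposition 2.2. ∎

The next result shows that the absolute constant is lost under a volume constraint.

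PROPOSITION 4.1. *Let $n=3N$ with $N\ge2$, and let $A=\operatorname{diag}(NI_N,I_N,N^{-1}I_N)$. Then $\Delta(A)=N^{3/2}$, but every admissible $f$ with $\det Df=1$ a.e. satisfies $\operatorname{ess\,sup}_\Omega\kappa(Df)\ge N^2/3$.*

*Proof.* The value of $\Delta(A)$ follows from (1). Let the essential supremum be $K<\infty$. Then $K\ge\Delta(A)>N$. Almost everywhere in $\Omega$, both $\|Df\|$ and $\|(Df)^{-1}\|$ are at most $K$, and at least one of them is at most $\sqrt K$.

Let $X$ be the upper left $N\times N$ block of $Df$, and $Y$ the lower right $N\times N$ block of $(Df)^{-1}$. Both $\det(I-X/K)$ and $\det(I-Y/K)$ are nonnegative, and at least one of them is at least $(1-K^{-1/2})^N$. Since $\det Df=1$, Jacobi's identity shows that both are affine combinations of minors of $Df$. Hence each has mean $(1-N/K)^N$, and

$$(1-K^{-1/2})^N\le2(1-N/K)^N.$$

Taking $N$th roots gives $N/K\le1/N+K^{-1/2}$. So $x=N/\sqrt K$ satisfies $x^2\le1+x$, which implies $x^2<3$. ∎

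### 4.2. Other measures of conditioning.

Let $\omega\colon M_n^+\to\mathbb R$ be continuous, and suppose that $\omega(A)\le\omega(B)$ whenever $A\preceq B$. Every convex symmetric function of $\log\sigma(A)$ that is invariant under scaling of $A$ has these properties. Let $\bar\omega(A)$ be the value of $(\mathscr P_A)$ with $\omega$ in place of $\kappa$, and let $Z_\ell(t)=\operatorname{diag}(tI_\ell,I_{n-\ell})$ for $t\ge1$.

THEOREM 4.2. *There is a constant $C_n$, depending only on $n$, such that for every such $\omega$ and every $A\in M_n^+$,*

$$\max_\ell\omega\big(Z_\ell(K_\ell(A))\big)\le\bar\omega(A)\le\max_\ell\omega\big(Z_\ell(C_nK_\ell(A))\big).$$

*Proof.* The function $t\mapsto\omega(Z_\ell(t))$ is continuous and nondecreasing. Averaging the logarithms of the singular values within two blocks shows that $Z_\ell(K_\ell(F))\preceq F$ for all $F\in M_n^+$. The lower bound thus follows from Proposition 2.1.

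For the upper bound, we may assume that $A=e^g$ with $\sum_ig_i=0$. Take the potential of the first kind with $c_\ell=m_\ell(A)^{-p}$, so that $W_0(g)\le2^n$. If $\Phi(s)\le\Phi(g)$, then $m_\ell(e^s)\le2^{n/p}m_\ell(A)$, and therefore $K_\ell(e^s)\le4^{n/p}K_\ell(A)$.

If moreover $s$ is not spread, there is an index $j$ such that $r_i\le2R$ for all gaps of $e^s$ with $i\ne j$. Since $1/n\le\Gamma_{i\ell}\le n$ and $r_j\le\log K_j(e^s)$, formula (1) gives $e^s\preceq Z_j(e^{2Rn^3}K_j(e^s))$. Set $C_n=4^{n/p}e^{2Rn^3}$. It remains to apply Corollary 3.1(i) and Proposition 2.2 to $\{\omega<a\}$, for any $a$ larger than the claimed bound. ∎

## 5. The asymptotically exact value.

In this section $n$ is fixed. For $1\le\ell<n$ and $w\in\mathbb R_+^{n-1}$, put

$$\gamma_\ell=\max_{\tau>0}\frac{\tau^\ell}{1+\tau^n}=\Big(\frac\ell n\Big)^{\ell/n}\Big(1-\frac\ell n\Big)^{1-\ell/n},\qquad\Theta(w)=\max_{\tau>0}\frac1{1+\tau^n}\sum_{\ell=1}^{n-1}\frac{w_\ell\tau^\ell}{\gamma_\ell}.$$

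The function $\Theta$ is continuous, monotone, and positively homogeneous. It satisfies $\max_\ell w_\ell\le\Theta(w)\le\sum_\ell w_\ell$.

DEFINITION 5.1. *Let $w_\ell(A,K)=(K_\ell(A)/K)^{\nu_\ell}$. We denote by $\kappa_*(A)$ the unique $K>0$ such that $\Theta(w(A,K))=1$.*

Since $\sum_\ell9^{-\nu_\ell}\le\sum_\ell3^{-\ell_*}\le1$, we have $\Delta\le\kappa_*\le9\Delta$.

### 5.1. Lower estimate.

PROPOSITION 5.1. *For every $A\in M_n^+$, we have $\kappa_*(A)\le\bar\kappa(A)\big(1+n\bar\kappa(A)^{-1/n}\big)^2$.*

*Proof.* Let $K>\bar\kappa(A)$ and $\eta=1+nK^{-1/n}$. By (1), $\sum_\ell w_\ell(F,K)$ is a convex increasing function of the gaps of $F$. On the simplex of gaps defined by $\kappa(F)\le K$, it is therefore largest at some $F=Z_j(K)$. There $w_j=1$ and $w_\ell\le K^{-1/n}$ for $\ell\ne j$. So the sum is at most $\eta$.

By the definition of $\gamma_\ell$, we have $\tau^\ell(\det F)^{\ell/n}\le\gamma_\ell(1+\tau^n\det F)$ for all $\tau>0$. Hence

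$$\sum_{\ell=1}^{n-1}\frac{\tau^\ell m_\ell(F)}{\gamma_\ell K^{\nu_\ell}}\le\eta\,(1+\tau^n\det F)\qquad\text{whenever }\kappa(F)\le K.$$

Take an admissible $f$ with $\kappa(Df)\le K$ a.e. in $\Omega$ and average. By Proposition 2.1, the same inequality holds for $F=A$. This says that $\Theta(w(A,K))\le\eta$. As $\nu_\ell\ge1/2$, we get $\kappa_*(A)\le\eta^2K$. Now let $K\downarrow\bar\kappa(A)$. ∎

### 5.2. Upper estimate.

We shall repeatedly use the following consequence of Lemma 2.1(ii): for any family $B_t\in M_n^+$,

$$P_t\to I\ \text{ and }\ Q_t\to I\quad\Longrightarrow\quad\hat\kappa(P_tB_tQ_t)/\hat\kappa(B_t)\to1.\tag{10}$$

We first show that, for two distant clusters, the constant in Theorem 4.1 improves to one.

LEMMA 5.1. *Let $B_k=e^{s^k}$, where no $s^k$ is spread and $\kappa(B_k)\to\infty$. Then $\hat\kappa(B_k)/\Delta(B_k)\to1$.*

*Proof.* For $1\le j<n$, $X\in M_j^+$, and $Y\in M_{n-j}^+$, define

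$$\phi(X,Y)=\limsup_{t\to\infty}\frac{\hat\kappa(\operatorname{diag}(tX,Y))}t,\qquad D(X,Y)=\frac{(\det X)^{1/j}}{(\det Y)^{1/(n-j)}}.$$

For large $t$, the matrix $\operatorname{diag}(tX,Y)$ has $K_j=tD(X,Y)$, while $K_\ell=o(t)$ for $\ell\ne j$. So Theorem 4.1 gives $\phi\le CD$. By Lemma 2.1(ii), $\phi$ is continuous. We claim that $\phi\le D$.

Let $u,v\in\mathbb R^j$, $\tilde u,\tilde v\in\mathbb R^{n-j}$, and $c=v^\top X^{-1}u$. Consider the rank-one line

$$r\mapsto\operatorname{diag}(tX,Y)+r\begin{pmatrix}\sqrt t\,u\\\tilde u\end{pmatrix}\begin{pmatrix}\sqrt t\,v\\\tilde v\end{pmatrix}^{\!\top}.$$

For fixed $r$ with $1+cr>0$, block elimination writes this matrix as $P_t\operatorname{diag}(tX_r,Y_r)Q_t$, where $P_t,Q_t=I+O(t^{-1/2})$ and

$$X_r=X+ruv^\top,\qquad Y_r=Y+\frac r{1+cr}\,\tilde u\tilde v^\top.$$

By (10) and Lemma 2.1(iii), for every $r>1$ with $\det X_r>0$ and $\det Y_r>0$,

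$$\phi(X_1,Y_1)\le\max\{\phi(X,Y),\,CD(X_r,Y_r)\}.\tag{11}$$

Let $E_{ab}$ denote the matrix units, and let $a\ne b$, $\theta\in\mathbb R$, and $0<\varepsilon<1$. We make two choices of the vectors. The first has $c=0$ and gives

$$X_r=(I+r\theta E_{ab})X,\qquad Y_r=(I+r\varepsilon E_{11})Y.$$

Here $D(X_r,Y_r)\to0$ as $r\to\infty$. The second has $c=-\varepsilon$ and gives

$$X_r=(I-r\varepsilon E_{11})X,\qquad Y_r=\Big(I+\frac{r\theta}{1-r\varepsilon}E_{ab}\Big)Y.$$

Here $D(X_r,Y_r)\to0$ as $r\uparrow1/\varepsilon$. In both cases (11) yields $\phi(X_1,Y_1)\le\phi(X,Y)$.

Letting $\varepsilon\to0$, we see that $\phi$ does not increase when either argument is multiplied on the left by $I+\theta E_{ab}$. Every matrix of determinant one is a product of such matrices. Hence $\phi$ depends only on $\det X$ and $\det Y$. When $X$ and $Y$ are positive multiples of the identity, $\hat\kappa\le\kappa$ gives $\phi\le D$. This proves the claim.

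After reordering and scaling, every subsequence of $(B_k)$ has a further subsequence of the form $\operatorname{diag}(t_kX^k,Y^k)$, with $j$ fixed, $t_k\to\infty$, $X^k\to X\in M_j^+$, and $Y^k\to Y\in M_{n-j}^+$. Along it, $\Delta(B_k)/t_k\to D(X,Y)$, and (10) gives $\limsup\hat\kappa(B_k)/t_k\le\phi(X,Y)$. Since $\Delta\le\hat\kappa$, the lemma follows. ∎

We now turn to matrices whose singular values are all far apart. For $\mu\in(0,\infty)^n$, with the convention $\mu_0=1$, define

$$G_t(\mu)=\operatorname{diag}\Big(\frac{\mu_i}{\mu_{i-1}}\,t^{(n+1-2i)/n}\Big)_{i=1}^n,\qquad\psi(\mu)=\limsup_{t\to\infty}\frac{\hat\kappa(G_t(\mu))}t.$$

For large $t$ we have $m_\ell(G_t(\mu))=\mu_\ell t^{\nu_\ell}$. The function $\psi$ is finite by Theorem 4.1 and continuous by Lemma 2.1(ii). Rescaling the matrix, or the parameter $t$, shows that for $\tau,c>0$,

$$\psi\big((\tau^\ell\mu_\ell)_\ell\big)=\psi(\mu),\qquad\psi\big((c^{\nu_\ell}\mu_\ell)_\ell\big)=c\,\psi(\mu).\tag{12}$$

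In these variables, the quasi-convexity that underlies [12] reappears.

LEMMA 5.2. *The function $\psi$ is quasi-convex on $(0,\infty)^n$.*

*Proof.* Let $\mu,\mu'\in(0,\infty)^n$. Put $x_i=\mu_i/\mu_{i-1}$ and $d_i=\mu_i'/\mu_i-\mu_{i-1}'/\mu_{i-1}$, and let

$$N(r)=\operatorname{diag}(x)\,(I+r\,d\,\mathbf 1^\top),\qquad0\le r\le1,$$

where $\mathbf 1$ is the vector of ones. The leading principal minor of order $\ell$ of $N(r)$ is

$$\mu_\ell\Big(1+r\sum_{i\le\ell}d_i\Big)=(1-r)\mu_\ell+r\mu_\ell'=:\mu_\ell(r)>0.$$

Hence $N(r)=P\operatorname{diag}(\mu_i(r)/\mu_{i-1}(r))\,Q$, with $P$ unit lower triangular and $Q$ unit upper triangular. With $T=\operatorname{diag}(t^{(n+1-2i)/(2n)})$, we obtain

$$TN(r)T=(TPT^{-1})\,G_t(\mu(r))\,(T^{-1}QT).$$

For fixed $r$, the two outer factors tend to $I$ as $t\to\infty$. For fixed $t$, the left side describes a rank-one segment. Thus (10) and Lemma 2.1(iii) give $\psi(\mu(r))\le\max\{\psi(\mu),\psi(\mu')\}$. ∎

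PROPOSITION 5.2. *If $w\in(0,\infty)^{n-1}$ and $\Theta(w)=1$, then $\psi(w,1)\le1$.*

*Proof.* We first show that $\psi(z,1)\le1$ for every $z\in(0,\infty)^{n-1}$ with $\sum_\ell z_\ell^p<1$. Write $G_t(z,1)=e^{g^t}$ and take the potential of the first kind with $c_\ell=t^{-p\nu_\ell}$. All gaps of $e^{g^t}$ tend to infinity, so $W_0(g^t)\to\sum_\ell z_\ell^p$.

For large $t$, Corollary 3.1(ii) provides a point $s^t$ that is not spread, has zero sum, and satisfies

$$W_0(s^t)\le1,\qquad\hat\kappa(e^{s^t})\ge\hat\kappa(G_t(z,1)).$$

The first inequality implies $\Delta(e^{s^t})\le t$. The second implies $\kappa(e^{s^t})\ge\Delta(G_t(z,1))\to\infty$. So Lemma 5.1 gives $\psi(z,1)\le1$.

By Lemma 5.2, the set $\mathcal C=\{\psi\le1\}$ is convex, and it is relatively closed in $(0,\infty)^n$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. The points $(z,1)$ just considered accumulate at each $\mathbf e_\ell+\mathbf e_n$ with $\ell<n$. By (12), the closure of $\mathcal C$ in $\mathbb R^n$ contains $\tau^\ell\mathbf e_\ell+\tau^n\mathbf e_n$ for every $\tau>0$. It suffices to write $(w,1)$ as a convex combination of such points.

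Let $\tau_0$ attain the maximum defining $\Theta(w)$, and put $q_\ell=w_\ell\tau_0^\ell/\gamma_\ell$. The value of the maximum and the first order condition give

$$\sum_\ell q_\ell=1+\tau_0^n,\qquad\sum_\ell\frac\ell n\,q_\ell=\tau_0^n.$$

Define

$$\theta_\ell=\Big(1-\frac\ell n\Big)q_\ell,\qquad\tau_\ell=\frac1{\tau_0}\Big(\frac\ell{n-\ell}\Big)^{1/n}.$$

Then $\sum_\ell\theta_\ell=1$, $\theta_\ell\tau_\ell^\ell=w_\ell$, and $\sum_\ell\theta_\ell\tau_\ell^n=1$. Thus $(w,1)=\sum_\ell\theta_\ell(\tau_\ell^\ell\mathbf e_\ell+\tau_\ell^n\mathbf e_n)$. ∎

THEOREM 5.1. *For every $n\ge2$ and $\varepsilon>0$, there is $K_0=K_0(n,\varepsilon)$ such that*

$$(1-\varepsilon)\kappa_*(A)\le\bar\kappa(A)\le\hat\kappa(A)\le(1+\varepsilon)\kappa_*(A)$$

*for all $A\in M_n^+$ with $\kappa(A)\ge K_0$.*

*Proof.* By (2), both $\bar\kappa(A)$ and $\kappa_*(A)$ are at least $\kappa(A)^{1/2}$. The first inequality therefore follows from Proposition 5.1.

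Suppose that the last inequality fails along a sequence $A_k$ with $\kappa(A_k)\to\infty$. Normalize $\det A_k=1$ and put $t_k=\kappa_*(A_k)$, so that $t_k\to\infty$. The vectors $w(A_k,t_k)$ lie in $[0,1]^{n-1}$. Passing to a subsequence, we may assume that they converge to some $w$, and then $\Theta(w)=1$.

Let $\delta>0$ and $w'=w+\delta\mathbf 1$. For large $k$ we have $A_k\preceq G_{t_k}(w',1)$, so Lemma 2.1(iv) gives

$$\limsup_k\hat\kappa(A_k)/t_k\le\psi(w',1).$$

Choose $c\ge1$ such that $\Theta((c^{-\nu_\ell}w_\ell')_\ell)=1$. Since $\Theta(w')\le1+n\delta$ and $\nu_\ell\ge1/2$, we have $c\le(1+n\delta)^2$. By Proposition 5.2 and (12), $\psi(w',1)\le c$. For small $\delta$, this is a contradiction. ∎

## 6. Conclusion.

On the positive definite cone, averaging cannot increase the condition number. For general Jacobians with linear boundary values, we have shown that the least achievable condition number is $\Delta(A)$, up to a factor independent of the matrix and of the dimension. In each fixed dimension it is asymptotic to $\kappa_*(A)$. Lower bounds from minors and upper bounds from finitely many laminations thus agree to leading order.

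We have not determined the exact value of $\bar\kappa(A)$ for a general matrix when $n\ge3$, nor whether the infimum in $(\mathscr P_A)$ is attained. The best constant in Theorem 4.1 is also left open. Theorem 5.1 shows that any constant larger than $9$ works once $\kappa(A)$ is large in terms of $n$ and of that constant, which suggests that the best one is small.

## REFERENCES

[1] J. M. Ball, *Convexity conditions and existence theorems in nonlinear elasticity*, Arch. Ration. Mech. Anal., 63 (1977), pp. 337–403.

[2] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.

[3] L. A. Freitag and P. M. Knupp, *Tetrahedral mesh improvement via optimization of the element condition number*, Internat. J. Numer. Methods Engrg., 53 (2002), pp. 1377–1391.

[4] V. A. Garanzha, *Maximum norm optimization of quasi-isometric mappings*, Numer. Linear Algebra Appl., 9 (2002), pp. 493–510.

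[5] F. W. Gehring and T. Iwaniec, *The limit of mappings with finite distortion*, Ann. Acad. Sci. Fenn. Math., 24 (1999), pp. 253–264.

[6] S. M. Hashemi and G. J. Martin, *The generic failure of lower-semicontinuity for the linear distortion functional*, arXiv:2302.01446, 2023.

[7] T. Iwaniec, *The failure of lower semicontinuity for the linear dilatation*, Bull. London Math. Soc., 30 (1998), pp. 55–61.

[8] T. Iwaniec, P. Koskela, and J. Onninen, *Mappings of finite distortion: Compactness*, Ann. Acad. Sci. Fenn. Math., 27 (2002), pp. 391–417.

[9] T. Iwaniec and G. Martin, *Geometric Function Theory and Non-linear Analysis*, Oxford University Press, Oxford, 2001.

[10] Z. Lu and T. K. Pong, *Minimizing condition number via convex programming*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1193–1211.

[11] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*, Academic Press, New York, 1979.

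[12] P. Maréchal and J. J. Ye, *Optimizing condition numbers*, SIAM J. Optim., 20 (2009), pp. 935–947.

[13] J. Matoušek and P. Plecháč, *On functional separately convex hulls*, Discrete Comput. Geom., 19 (1998), pp. 105–130.

[14] S. Müller, *Variational models for microstructure and phase transitions*, in Calculus of Variations and Geometric Evolution Problems, Lecture Notes in Math. 1713, Springer-Verlag, Berlin, 1999, pp. 85–210.

[15] S. Rickman, *Quasiregular Mappings*, Springer-Verlag, Berlin, 1993.

[16] M. Šilhavý, *On isotropic rank 1 convex functions*, Proc. Roy. Soc. Edinburgh Sect. A, 129 (1999), pp. 1081–1105.
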